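# Newton-like inertial dynamics in $L^p$ spaces: the critical Yosida parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and László studied a Newton-like inertial system with damping $\alpha/t$, $\alpha>1$, governed by the Yosida approximation of index $\lambda t^2$ of a maximally monotone operator with a zero. In a Hilbert space, its trajectories converge weakly as soon as $c:=\lambda(\alpha-1)^2>1$. We ask what becomes of this condition for m-accretive operators in an infinite-dimensional space $L^p$, $1<p<\infty$. For every $p\neq2$ it is insufficient: there are unbounded trajectories, even without errors. We also give an explicit condition on $c$ and $p$, equal to $c>1$ when $p=2$, which ensures weak convergence and the rates $o(1/t)$ for the velocity and $o(1/t^2)$ for the residual. It tolerates errors with $\int t\|e(t)\|dt<\infty$. For $p\ne2$, the critical value $c_p$ of $c$ therefore lies strictly between $1$ and $4$. It tends to $1$ as $p\to2$. For fixed $\alpha$, we prove that $4-c_p\sim4\pi^2/\log^2p^*$ as $p^*=\max(p,p/(p-1))\to\infty$.

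## 1 Introduction

Throughout, $E=L^p(\Omega)$ is a real Lebesgue space with $1<p<\infty$. We write $p'=p/(p-1)$, $p^*=\max(p,p')$, $s^{\langle a\rangle}=|s|^a\operatorname{sign}s$, and $j(x)=x^{\langle p-1\rangle}\in L^{p'}$. An operator $A:E\to2^E$ is accretive if
$$\langle v-v',j(x-x')\rangle\ge0\qquad(v\in Ax,\ v'\in Ax'),$$
and m-accretive if moreover $I+\mu A$ is onto for all $\mu>0$. For $p=2$ this means maximally monotone. With $J_\mu=(I+\mu A)^{-1}$ and $A_\mu=(I-J_\mu)/\mu$, we consider, for $t\ge t_0>0$,
$$\text{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=e(t).$$
We always assume $\alpha>1$, $\beta\ge0$ and $\lambda(t)=\lambda t^2$ with $\lambda>0$, and we put
$$c=\lambda(\alpha-1)^2,\qquad S=A^{-1}(0).$$

### 1.1 The Hilbert theory

Álvarez–Attouch [1] and Attouch–Maingé [3] studied inertial systems with constant damping governed by cocoercive operators. Attouch–Peypouquet [4] treated general maximally monotone operators by coupling the vanishing damping of Su–Boyd–Candès [16] with a Yosida index of order $t^2$.

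The system (DIN-AVD) is due to Attouch–László [2]. Their Theorem 2 gives weak convergence to a point of $S\neq\emptyset$, with fast decay of the velocity and of the residual, under the condition $c>1$ and two integrability assumptions on $e$. The same condition appears in the splitting dynamics of Boţ–Hulett [10], when specialized to one operator, and in the recent rates under metric subregularity of Marcavillaca–Roldán [13]. All these results are set in Hilbert spaces.

### 1.2 Dependence of the condition on the norm

In [2], the condition $c>1$ comes from the discriminant of a quadratic form in $\dot x$ and $A_{\lambda(t)}(x)$. The equation itself involves only resolvents, and many diffusion, obstacle and transport operators have resolvents that are nonexpansive in every $L^p$. It is thus natural to ask whether the constant $1$ survives when the exponent $2$ is changed, and what replaces it otherwise.

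Fix $\Omega,\alpha,\beta$. Call $c$ *admissible in $L^p$* if every trajectory of (DIN-AVD) converges weakly to a point of $S$, whenever $A$ is m-accretive, $S\ne\emptyset$ and $\int_{t_0}^\infty t\|e(t)\|dt<\infty$. Define
$$c_p=\inf\{c_0\ge1:\ \text{every }c>c_0\text{ is admissible in }L^p\}.$$

**Theorem 1.** *Suppose that the spaces $L^p(\Omega)$ are infinite-dimensional, and fix $\alpha>1$, $\beta\ge0$.*

*(i) We have $c_2=1$, and $1<c_p<4$ for every $p\neq2$.*

*(ii) As $p\to2$, $c_p=1+O(|p-2|)$.*

*(iii) As $p\to1$ or $p\to\infty$,*
$$c_p=4-\frac{4\pi^2}{\log^2p^*}\left(1+O\Big(\frac{\log\log p^*}{\log p^*}\Big)\right).$$

Thus the theorem of [2], with its original constant, holds in an infinite-dimensional $L^p$ only for $p=2$.

### 1.3 Link with earlier methods

In logarithmic time, $x$ is essentially the convolution of $J_{\lambda(t)}x$ with the Green function of a damped oscillator. For $c\ge4$ this function is nonnegative, so convolution is an averaging operation. This is the classical effect of overdamping, see for instance [5], and we include that range only for completeness. Our subject is the range $1<c<4$, where the kernel changes sign.

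For convergence we follow the passivity principle of feedback theory [17]. We combine it with a comparison between the Bregman distance of $|s|^p$ and the increments of $s^{\langle p/2\rangle}$, of a kind known for Markov generators [9]. This makes Plancherel's theorem available in $L^p$. The weak limit is identified by adapting Reich's argument for Mann iterations [15]. The second-order equation $\ddot x\in Ax$, studied in Banach spaces by Poffald–Reich [14], has the opposite sign and is not inertial.

Our counterexamples carry a vector from each coordinate axis to the next, an idea familiar from the examples of Baillon [6] and Hundal [12]. Here inertia makes each passage increase the norm. Near $c=1$, the increase is a third-order effect whose coefficient vanishes only for $p=2$.

### 1.4 Organization of the paper

Section 2 gives a first-order formulation of (DIN-AVD). Section 3 contains the convergence theorem, and Section 4 constructs unbounded trajectories. Theorem 1 is deduced in Section 5. Three elementary lemmas are collected in the Appendix.

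## 2 First-order formulation, existence and uniqueness

We use the following standard facts [7]. The resolvent $J_\mu$ is nonexpansive, $A_\mu x\in A(J_\mu x)$, and
$$\|J_\mu x-J_\nu x\|\le|\mu-\nu|\,\|A_\mu x\|,\qquad \|x-J_1x\|\le\|v\|\quad(v\in Ax).\tag{1}$$
An accretive Lipschitz map defined on all of $E$ is m-accretive.

Set $b=(\alpha-1)/2$, $\gamma=2/b$, $\kappa=4/c$ and $\tau=b\log t$. Primes on functions of $\tau$ denote derivatives. Put $\mu(\tau)=\lambda t^2=\lambda e^{\gamma\tau}$ and
$$X(\tau)=x(t),\qquad V=\frac tb\big(\dot x+\beta A_{\lambda(t)}(x)\big),\qquad P=J_{\mu(\tau)}X,\qquad U=X-P.$$

**Proposition 1.** *Let $e$ be locally integrable. Then (DIN-AVD) is equivalent to*
$$X'=V+g_1,\qquad V'=-2V-\kappa U+g_2,\tag{2}$$
*where*
$$g_1=-\frac{\kappa b\beta}tU,\qquad g_2=\frac{\kappa\alpha\beta}tU+\frac{t^2}{b^2}e(t).\tag{3}$$
*Its Cauchy problem has a unique strong global solution.*

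*Proof.* The equivalence is a direct calculation. The right-hand side of (2) is Lipschitz in $(X,V)$ and locally integrable in $\tau$, so (2) has a unique global solution. By (1), $U$ is locally Lipschitz. Since $E$ is reflexive, $U$ is differentiable almost everywhere, with
$$\|U'\|\le2\|X'\|+\gamma\|U\|.\tag{4}$$
In particular $\dot x$ is locally absolutely continuous. ∎

When $\beta=0$ and $e=0$ we obtain the *reduced system*
$$X''+2X'+\kappa\,(X-J_{\mu(\tau)}X)=0.\tag{R}$$
For $1<c<4$ we write
$$\omega=\sqrt{\kappa-1},\qquad L=\frac\pi\omega=\pi\sqrt{\frac c{4-c}},\qquad\text{so that}\quad 4-c=\frac{4\pi^2}{\pi^2+L^2}.\tag{5}$$

## 3 Asymptotic convergence properties in $L^p$

**Theorem 2.** *Let $A$ be m-accretive in $L^p(\Omega)$ with $S\ne\emptyset$, and let $\int_{t_0}^\infty t\|e(t)\|dt<\infty$. Assume that*
$$c\ge4,\qquad\text{or}\qquad 1<c<4\ \text{ and }\ 32\,(p^*-2)(L+4)^2e^{-L}<c-1.\tag{6}$$
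*Put $q=\max(2,p)$. Every trajectory of (DIN-AVD) has the following properties.*

*(i) (convergence) It is bounded and converges weakly to a point of $S$.*

*(ii) (integral estimates)*
$$\int_{t_0}^\infty\Big(t^{q-1}\|\dot x\|^q+t^{2q-1}\|A_{\lambda(t)}(x)\|^q+t^{2q-1}\|\ddot x-e\|^q\Big)dt<\infty.$$

*(iii) (pointwise estimates) $\|\dot x\|=o(1/t)$, $\|A_{\lambda(t)}(x)\|=o(1/t^2)$ and, outside a null set, $\|\frac d{dt}A_{\lambda(t)}(x)\|=o(1/t^3)$.*

For $p=2$, condition (6) is exactly $c>1$, and we recover [2, Theorem 2]. We assume (6) throughout this section.

Let $k$ vanish on $]-\infty,0]$ and solve $k''+2k'+\kappa k=0$ on $]0,\infty[$, with $k(0)=0$ and $k'(0^+)=\kappa$. Its Fourier transform is $\kappa/(\kappa-\nu^2+2i\nu)$, so $\int k=1$. Fix $\rho>0$ such that all solutions of this linear equation, and their derivatives, are $O(e^{-\rho\tau})$ at $+\infty$.

**Lemma 1.** *There is $\delta>0$ such that, for all $f\in L^p(\mathbb R;E)$ and $F=f^{\langle p/2\rangle}$,*
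$$\int_{\mathbb R}\langle f-k*f,j(f)\rangle\,d\tau\ \ge\ \delta\iint_{s<\tau}e^{-\rho(\tau-s)}\|F(\tau)-F(s)\|_{L^2}^2\,ds\,d\tau.\tag{7}$$

*Proof.* Let $D(y,x)=|y|^p-|x|^p-p\,x^{\langle p-1\rangle}(y-x)$, and set
$$d(h)=\int_{\mathbb R}\int_\Omega D(f(\tau-h),f(\tau))\,d\tau,\qquad n(h)=\int_{\mathbb R}\|F(\tau)-F(\tau-h)\|_{L^2}^2d\tau.$$
By translation invariance, $d(h)=p\int\langle f(\tau)-f(\tau-h),j(f(\tau))\rangle d\tau$. The left side of (7) is therefore $\frac1p\int kd$. Lemma 6 gives $a_pn\le d\le a_pKn$, with $a_p>0$ and $K=1+4(p^*-2)$. Hence
$$\int kd\ \ge\ a_p\int\big(k-(K-1)k_-\big)\,n,\tag{8}$$
where $k_-=\max(-k,0)$.

By Plancherel's theorem, $n(h)$ is the integral of $1-\cos\nu h$ against a finite positive measure in $\nu$. Now
$$\int k(h)(1-\cos\nu h)\,dh=\frac{\nu^2(\nu^2+4-\kappa)}{\nu^4+(4-2\kappa)\nu^2+\kappa^2}\ \ge\ \min\Big(1,\frac{c-1}4\Big)\frac{\nu^2}{1+\nu^2}.$$
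The inequality follows by comparing coefficients, since $(4-\kappa)/\kappa^2=c(c-1)/4$.

If $c\ge4$, then $k_-=0$. Otherwise $k(h)=\kappa e^{-h}\sin(\omega h)/\omega$, so $k_-(h)\le4e^{-h}(h-L)_+$. Using $1-\cos\nu h\le(2+h^2/2)\nu^2/(1+\nu^2)$, we obtain
$$\int k_-(h)(1-\cos\nu h)\,dh\le2(L^2+4L+10)e^{-L}\frac{\nu^2}{1+\nu^2}\le2(L+4)^2e^{-L}\frac{\nu^2}{1+\nu^2}.$$
By (6), the integral of $1-\cos\nu h$ against $k-(K-1)k_-$ is thus at least a positive multiple of $\nu^2/(1+\nu^2)$. Its integral against $e^{-\rho h}\mathbf 1_{h>0}$ is $\nu^2/(\rho(\rho^2+\nu^2))$. So (8) implies (7). ∎

**Lemma 2.** *Let $X,V,P$ be continuous $E$-valued functions on $[\sigma,T]$, and let $U=X-P$. Suppose that (2) holds for some integrable $g_1,g_2$, and that $\langle U,j(P)\rangle\ge0$. Put*
$$N=\|X(\sigma)\|+\|V(\sigma)\|+\int_\sigma^T(\|g_1\|+\|g_2\|).$$
*Then, with $C$ depending only on $p$ and $c$,*
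$$\sup_{[\sigma,T]}(\|X\|+\|V\|)\le CN,\qquad \iint_{\sigma<s<\tau<T}e^{-\rho(\tau-s)}\|P(\tau)^{\langle p/2\rangle}-P(s)^{\langle p/2\rangle}\|_{L^2}^2\le CN^p.$$

*Proof.* Variation of constants gives
$$X(\tau)=\int_\sigma^\tau k(\tau-s)P(s)\,ds+R(\tau),\qquad \int_\sigma^T\|R\|+\sup_{[\sigma,T]}\|R\|\le CN.\tag{9}$$
Let $M=\sup\|X\|$. Since $\|P\|^p\le\langle X,j(P)\rangle$, we have $\|P\|\le M$.

For $T_1\le T$, apply Lemma 1 to $f=P\mathbf 1_{[\sigma,T_1]}$. On $[\sigma,T_1]$ we have $f-k*f=R-U$, so the left side of (7) is at most $CNM^{p-1}$. Keeping only the region $s<T_1<\tau$ on the right, we get
$$\int_\sigma^{T_1}e^{-\rho(T_1-s)}\|P(s)\|^pds\le CNM^{p-1}.$$
By (9) and Hölder's inequality, $\|X(T_1)\|\le CN+C(NM^{p-1})^{1/p}$. Hence $M\le CN$, and the bound on $V$ follows from (2). Keeping instead the region $\sigma<s<\tau<T_1=T$ gives the second estimate. ∎

By accretivity, Lemma 2 applies to the difference of two trajectories governed by the same $A$, $\alpha$ and $\lambda$.

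*Proof of Theorem 2.* **Estimates.** After a translation, $0\in S$. Then $\langle U,j(P)\rangle\ge0$ and $\|U\|\le2\|X\|$. By (3),
$$\int_\sigma^T(\|g_1\|+\|g_2\|)\le C\beta e^{-\sigma/b}\sup_{[\sigma,T]}\|X\|+C\int_{t_0}^\infty t\|e(t)\|dt.$$
For large $\sigma$, the first term can be absorbed in Lemma 2. So $X$ and $V$ are bounded, $g_1$ and $g_2$ are integrable, and the double integral of Lemma 2 is finite with $T=\infty$.

On bounded subsets of $E$ we have the Mazur map inequality [8, Section 9.1]
$$\|y-y'\|^q\le C\|y^{\langle p/2\rangle}-y'^{\langle p/2\rangle}\|_{L^2}^2.$$
Moreover, by (9),
$$U(\tau)=\int_\sigma^\tau k(\tau-s)(P(s)-P(\tau))\,ds-P(\tau)\int_{\tau-\sigma}^\infty k+R(\tau).$$
Hölder's inequality now gives $\int^\infty\|U\|^q<\infty$. By (4), $U$ is Lipschitz, so $U\to0$. The second equation of (2) shows that $\int^\infty\|V\|^q<\infty$ and $V\to0$. Both properties pass to $X'$ by (2) and (3), and to $U'$ by (4). Returning to the variable $t$ gives (ii) and (iii).

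**Comparison of solutions starting at rest.** Let $Z$ be the difference of two solutions of (R) whose derivatives vanish at $\sigma$. We claim that
$$\limsup_{T\to\infty}\|Z(T)\|\le\|Z(\sigma)\|.\tag{10}$$
By the preceding step, $Z$ is bounded and $Z'\to0$. Take a smooth $\varphi\ge0$, supported in $[-1,1]$ and equal to $1$ near $0$. Keep $Z$ on $[\sigma,T]$, and replace it outside by
$$\varphi(\varepsilon(\tau-\sigma))Z(\sigma)\quad(\tau\le\sigma),$$
$$\varphi(\varepsilon(\tau-T))Z(T)+(\tau-T)\varphi(\tau-T)Z'(T)\quad(\tau\ge T).$$
The new function is $C^1$, piecewise $C^2$ and compactly supported. Hence $f=Z+(Z''+2Z')/\kappa$ satisfies $k*f=Z$, and Lemma 1 gives
$$\int_{\mathbb R}\langle Z''+2Z',j(f)\rangle\ge0.$$

On $[\sigma,T]$ the integrand is nonpositive, by accretivity. As $\varepsilon\to0$, the integrals over $]-\infty,\sigma]$ and $[T+1,\infty[$ tend to $\frac2p\|Z(\sigma)\|^p$ and $-\frac2p\|Z(T)\|^p$. For small $\varepsilon$, the integral over $[T,T+1]$ is at most $C\|Z'(T)\|$, with $C$ independent of $T$. Letting $\varepsilon\to0$ and then $T\to\infty$ proves (10).

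**The limit.** Below, $o_\sigma(1)$ denotes a quantity tending to $0$ as $\sigma\to\infty$. By Lemma 2, $X$ stays within $o_\sigma(1)$, on $[\sigma,\infty[$, of the solution of (R) starting at rest from $X(\sigma)$. So, by (10), every solution $Y$ of (R) with $Y'(\sigma)=0$ satisfies
$$\limsup_{\tau\to\infty}\|X-Y\|\le\|X(\sigma)-Y(\sigma)\|+o_\sigma(1).\tag{11}$$
Taking $Y$ constant shows that $\lim\|X-z\|$ exists for every $z\in S$.

By (1), $\|P-J_1P\|\le\|U\|/\mu\to0$, and we know that $X-P\to0$. Browder's demiclosedness principle [11] states that, in a uniformly convex space, weak limits of approximate fixed point sequences of a nonexpansive map are fixed points. Hence all weak sequential cluster points of $X$ belong to $S$.

Let $z_1,z_2$ be two of them. Put $r=\lim\|X-z_1\|$, fix $0<\vartheta<1$, and set $X_\vartheta=z_1+\vartheta(X-z_1)$. Let $Y$ solve (R), starting at rest from $X_\vartheta(\sigma)$. By (10) and (11),
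$$\limsup\|Y-z_1\|\le\vartheta r+o_\sigma(1),\qquad \limsup\|X-Y\|\le(1-\vartheta)r+o_\sigma(1).$$
Uniform convexity gives $\limsup\|Y-X_\vartheta\|=o_\sigma(1)$. Applying (10) to $Y-z_2$, we get
$$\limsup\|X_\vartheta-z_2\|\le\|X_\vartheta(\sigma)-z_2\|+o_\sigma(1).$$
So $\|X_\vartheta-z_2\|$ converges. By Fréchet differentiability of $\|\cdot\|^p$,
$$\|X_\vartheta-z_2\|^p=\|z_1-z_2\|^p+p\vartheta\langle X-z_1,j(z_1-z_2)\rangle+o(\vartheta),$$
uniformly in $\tau$. Letting $\vartheta\to0$ shows that $\langle X-z_1,j(z_1-z_2)\rangle$ converges. Its limit equals both $0$ and $-\|z_1-z_2\|^p$. Thus $z_1=z_2$, and (i) follows by reflexivity. ∎

## 4 Unbounded trajectories

In this section $1<c<4$ and $m(\tau)=e^{\gamma\tau}/(1+e^{\gamma\tau})$. Let $\psi$ solve
$$\psi''+2\psi'+\kappa m\psi_+=0,\qquad(\psi,\psi')\to(1,0)\ \text{ as }\tau\to-\infty.\tag{12}$$
By Lemma 7, $\psi$ decreases to a limit $-\theta$ with $0<\theta<1$. We call $\theta=\theta(\alpha,c)$ the *overshoot*.

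**Theorem 3.** *Let $1<c<4$, and assume one of the following:*

*(a) $1+\theta>p^{1/p}(p')^{1/p'}$;*

*(b) $p\neq2$ and $c<1+\delta$, where $\delta=\delta(\alpha,p)>0$ is sufficiently small.*

*Then, for every $\beta\ge0$ and $t_0>0$, there is a Lipschitz accretive map $A:\ell^p\to\ell^p$ with $A(0)=0$ for which the trajectory of (DIN-AVD) with*
$$e=0,\qquad x(t_0)=(1,0,0,\dots),\qquad\dot x(t_0)=0\tag{13}$$
*is unbounded.*

### 4.1 Reduction to the plane

Let $B$ be a Lipschitz accretive map on $\ell^p$ or on the plane $\ell^p_2$, with resolvents $J^B_\mu$. Consider (R) for $B$ with $\mu(\tau)=e^{\gamma\tau}$, which amounts to a translation of time. We have $I-J^B_\mu=\mu BJ^B_\mu$, and $\mu$ is integrable at $-\infty$. So for each $y$, successive approximations in
$$\Xi(\tau)=y-\frac\kappa2\int_{-\infty}^\tau(1-e^{-2(\tau-s)})\big(\Xi(s)-J^B_{\mu(s)}\Xi(s)\big)ds\tag{14}$$
give a solution of (R) on $\mathbb R$ with $(\Xi,\Xi')\to(y,0)$ at $-\infty$.

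We call $(B,\Xi)$ a *move from $y$ to $y'$* if $\Xi$ converges at $+\infty$ to a point $y'$ in the interior of $B^{-1}(0)$. Its *track* $\Gamma$ is the closure of the curve $J^B_{\mu(\tau)}\Xi(\tau)$. The track is compact and contains $y$ and $y'$. Moves can be translated and dilated.

Write $x_A$ for the trajectory determined by (13). For Lipschitz accretive maps vanishing at $0$,
$$\|J^{A'}_\mu x-J^A_\mu x\|\le\mu\operatorname{Lip}(A'-A)\|x\|.$$
Hence the state $(X,V)$ of $x_A$ depends continuously on $A$ on bounded time intervals.

**Lemma 3.** *Consider a move in $\ell^p$ from $y$ to $y'$ with $B(0)=0$, and let $\delta'>0$. There is $\delta>0$, depending only on the move and on $\delta'$, with the following property. Let $A$ be Lipschitz and accretive, vanishing at $0$ and on the $\delta'$-neighbourhood of $\Gamma$. If $x_A$ converges strongly to a point at distance less than $\delta$ from $y$, then, for all small $\varepsilon>0$, $x_{A+\varepsilon B}$ converges strongly to a point at distance less than $\delta'$ from $y'$.*

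*Proof.* Decreasing $\delta'$, we may assume that $B$ vanishes on the $\delta'$-ball around $y'$. Fix $T$ with $\|\Xi(T)-y'\|+\|\Xi'(T)\|<\delta'/2$, and take $\delta<\delta'$.

Along $x_A$, $U$ eventually vanishes, so $V\to0$. At some time $\sigma$ we therefore have $\|X-y\|+\|V\|<\delta$. The same holds for the state $(X_\varepsilon,V_\varepsilon)$ of $x_{A+\varepsilon B}$ when $\varepsilon$ is small.

Define $\tau_\varepsilon$ by $\varepsilon\lambda e^{\gamma\tau_\varepsilon}=1$. Then $\Xi_\varepsilon=\Xi(\cdot-\tau_\varepsilon)$ solves (R) for $\varepsilon B$ with the original index $\lambda e^{\gamma\tau}$, and its state at $\sigma$ tends to $(y,0)$. As long as $\|X_\varepsilon-\Xi_\varepsilon\|<\delta'$, the point $J^{\varepsilon B}_\mu X_\varepsilon$ lies within $\delta'$ of $\Gamma$. It is then a zero of $A$, so it equals $J^{A+\varepsilon B}_\mu X_\varepsilon$.

Put $\Delta X=X_\varepsilon-\Xi_\varepsilon$, $\Delta V=V_\varepsilon-\Xi_\varepsilon'$ and $\mathcal E=\|\Delta X+\frac12\Delta V\|+\|\Delta V\|$. During that period, (2) and (3) give
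$$\mathcal E(\tau)\le\mathcal E(\sigma)+C\int_\sigma^\tau e^{\gamma(s-\tau_\varepsilon)}\mathcal E(s)\,ds+C\beta\int_\sigma^\tau e^{-s/b}e^{\gamma(s-\tau_\varepsilon)}ds.$$
For $\tau\le T+\tau_\varepsilon$, the last term tends uniformly to $0$ with $\varepsilon$. By Gronwall's lemma, $\mathcal E\le C_T(\delta+o(1))$, where $C_T$ is independent of $A$, $\sigma$ and $\varepsilon$.

For small $\delta$, it follows that $\|\Delta X\|+\|\Delta V\|<\delta'/2$ up to time $T+\tau_\varepsilon$. At that time $\|X_\varepsilon-y'\|+\|V_\varepsilon\|<\delta'$. The free motion $X'=V$, $V'=-2V$ from this state stays, together with its limit, in the open $\delta'$-ball around $y'$. Both operators vanish there, so this motion is the continuation of the trajectory. ∎

**Lemma 4.** *Suppose that there are consecutive moves $y_0\to y_1\to\dots\to y_N$ in $\ell^p_2$, with operators $B_i$, tracks $\Gamma_i$ and $O_i=\operatorname{int}B_i^{-1}(0)$, such that:*

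1. *$y_0=(1,0)$, $y_N=(a,G)$ with $G>1$, and $B_i(0)=0$ for all $i$;*
2. *$\Gamma_l\subset O_i$ whenever $i<l$;*
3. *$(a,Gs_1)\in O_i$ for all $i$ and all $(s_1,s_2)\in\Gamma:=\bigcup_l\Gamma_l$.*

*Then the conclusion of Theorem 3 holds.*

*Proof.* Fix $1<G_1<G$. We construct Lipschitz accretive maps $A^n$ on $\ell^p$, vanishing at $0$ and involving only the first $n$ coordinates, with two properties:

- $x_{A^n}$ converges to a point $(z_1,\dots,z_{n-1},R,0,\dots)$ with $R\ge G_1^{n-1}$;
- $A^n$ vanishes near the compact set $\{(z_1,\dots,z_{n-1},Rs_1,Rs_2,0,\dots):s\in\Gamma\}$.

Start with $A^1=0$. Given $A^n$, let $RB_i(\cdot/R)$ act on the coordinates $n,n+1$, its other components being zero. These maps are accretive because $j$ acts coordinatewise. Add them successively to $A^n$, with small weights, using Lemma 3. Its vanishing hypothesis follows from condition 2 and the induction hypothesis, on neighbourhoods independent of the weights.

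Choosing the $N$ tolerances backwards, we obtain $A^{n+1}$ whose trajectory converges to a point as close as we wish to
$$(z_1,\dots,z_{n-1},Ra,RG,0,\dots).$$
The coordinates beyond $n+1$ remain exactly zero. By condition 3, and because $A^n$ involves only the first $n$ coordinates, $A^{n+1}$ vanishes on a fixed neighbourhood of
$$\{(z_1,\dots,z_{n-1},Ra,RGs_1,RGs_2,0,\dots):s\in\Gamma\}.$$
So the induction continues.

After constructing $A^n$, select $t_n$ with $\|x_{A^n}(t_n)\|\ge G_1^{n-1}/2$. Every weight can be taken arbitrarily small. We require the $l$-th added term to have Lipschitz constant at most $2^{-l}$, and to change the trajectory by at most $2^{-l}$ at the times already selected. The sum $A$ of all the terms is Lipschitz and accretive, and $\|x_A(t_n)\|\ge G_1^{n-1}/2-1$. ∎

### 4.2 Moves towards a half-plane

For $\bar r>0$, put
$$f(x)=\bar rx_1-x_2,\qquad d=\frac{(\bar r^{\,p-1},-1)}{1+\bar r^{\,p}},\qquad B(x)=f(x)_+\,d.$$
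The number $\langle d,j(h)\rangle$ has the sign of $f(h)$, so $B$ is accretive. Since $f(d)=1$, we have $J^B_\mu x=x-\frac\mu{1+\mu}f(x)_+d$. If $f(y)>0$, then $\Xi=y+f(y)(\psi-1)d$ is a move from $y$ to
$$y'=y-(1+\theta)f(y)\,d,\tag{15}$$
and its track lies in $[y,y']$. The same holds for $f(x)=x_1-h$ and $d=(1,0)$, where $h\in\mathbb R$.

For $x_1>0$, call $x_2/x_1$ the *slope* of $x$. Let $y,y'$ lie in the open positive quadrant, with slopes $r<r'$. A move from $y$ to $y'$ is *ascending* if:

- its track lies in $\{x_1>0,\ x_2\ge rx_1\}$;
- its operator vanishes on $\{x_1\ge0,\ x_2\ge\bar rx_1\}$ for some $\bar r<r'$.

Consecutive ascending moves satisfy condition 2 of Lemma 4.

**Lemma 5.** *If there is an ascending move with $\|y'\|>\|y\|$, then the conclusion of Theorem 3 holds.*

*Proof.* We first show that the slope can be increased with an arbitrarily small loss of norm. Let $x$ have slope $r>0$, and let $r'>r$. By (15) and the intermediate value theorem, some $\bar r\in\,]r,r'[$ gives an ascending move from $x$ to a point $x'$ of slope $r'$.

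Write $n_r=(1,r)/\|(1,r)\|$. The functional $j(n_{\bar r})$ has norm one and annihilates $d$. Hence
$$\|x'\|\ge\|x\|\,\langle n_r,j(n_{\bar r})\rangle\ge\|x\|\big(1-C(r'-r)^2\big).$$
Here $C$ is uniform for slopes in a compact subset of $]0,\infty[$, because the pairing is smooth and attains its maximum $1$ at $\bar r=r$. A fine subdivision of any such interval of slopes proves the assertion.

Choose $R$ larger than the slope of $y'$, and so large that
$$\frac{\|y'\|}{\|y\|}\cdot\frac R{\|(1,R)\|}>1.$$
Put $w=\varepsilon(1,R)$ with $\varepsilon>0$ small. Starting from $(1,0)+w$, reach the ray of $y$ with small loss, perform a dilate of the given move, and then reach the slope $R$ with small loss. The first coordinates along all these tracks have a positive lower bound independent of $\varepsilon$.

Translate all the moves by $-w$. If $\varepsilon$ and the losses are small, they lead from $(1,0)$ to a point $(a_1,G)$ with $G>1$, and their tracks lie in $\{x_1>0\}$. The half-line $\{0\}\times[0,\infty[$ lies in the interior of each zero set.

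Finally, append the move with $f(x)=x_1-\theta a_1/(1+\theta)$. It ends at $(0,G)$, and the interior of its zero set also contains that half-line. Its track lies in $[0,a_1]\times\{G\}$, which is interior to all the preceding zero sets. Lemma 4 applies with $a=0$. ∎

*Proof of Theorem 3(a).* Take $\bar r=(p-1)^{-1/p}$ and $y=(1,0)$. By (15), $y'=(a,G)$ with
$$a=1-\frac{1+\theta}p,\qquad G=\frac{1+\theta}{p^{1/p}(p')^{1/p'}}=\frac{(1+\theta)\bar r}{p'}>1.$$

If $a>0$, replace $y$ by $(1,r)$ with $r>0$ small. This gives an ascending move that increases the norm, and Lemma 5 applies.

If $a\le0$, then $p\le1+\theta<2<p'$, so $G<\bar r$. The case $a=0$ is impossible, since it would give $G=(p-1)^{1/p'}<1$. Thus $a<0$, and $Gs_1\ge Ga>\bar ra$ for all $s_1\in[a,1]$. Lemma 4 applies with $N=1$. ∎

### 4.3 A slow move that increases the norm

*Proof of Theorem 3(b).* We construct an ascending move in which a small coordinate varies slowly while the other stays close to $1$. We begin with the small coordinate alone, in the limit case $\kappa=4$, that is, $c=1$.

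**A scalar motion.** Put $\varsigma=\operatorname{sign}(p-2)$ and $\ell(\tau)=\gamma^{-1}\log(1+e^{\gamma\tau})$, so that $\ell'=m$. For small $\varepsilon>0$, define
$$W(s)=s(1-s)_+^2,\qquad w(\tau)=\varsigma\varepsilon W(\varepsilon\ell(\tau)).$$
The function $w$ vanishes exactly for $\tau\ge T$, where $\varepsilon\ell(T)=1$. Let
$$\xi''+2\xi'=4w,\qquad(\xi,\xi')(-\infty)=(1,0),\qquad\zeta=\xi+w.$$
Then $\xi'(\tau)=4\int_0^\infty e^{-2h}w(\tau-h)\,dh$ has the sign $\varsigma$. With constants independent of $\varepsilon$,
$$|w|+|\xi'|\le C\varepsilon m,\qquad|w'|+|\xi''|\le C\varepsilon^2m,\qquad\int\xi''^2\le C\varepsilon^3,\qquad\int|\xi'|^3\ge\frac{\varepsilon^2}C.\tag{16}$$
The third bound follows from $\int\xi''^2\le4\int w'^2$. The fourth holds because $|\xi'|\ge\varepsilon/C$ on an interval of length of order $1/\varepsilon$. Also $\xi(\infty)-1=2\int w\to\varsigma/6$. So, for small $\varepsilon$, the functions $\xi$, $\zeta$ and $Y:=\xi+\xi'/2$ take values in $[\frac12,2]$.

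We have $\varsigma\zeta'>0$ everywhere. This is clear from $\zeta'=\xi'+w'$ when $s=\varepsilon\ell(\tau)$ is at most $\frac13$ or at least $1$. Uniformly for $\frac13\le s\le1$, differentiating the formula for $\xi'$ twice gives
$$\varsigma\zeta'=\varsigma\big(2w+\tfrac14\xi'''\big)=2\varepsilon W(s)+\tfrac12\varepsilon^3\big(6s-4+o(1)\big)>0.$$

Moreover $\gamma\ell=-\log(1-m)\ge m/(1-m/2)$. Hence, for $\tau<T$,
$$\frac d{d\tau}\log\big(e^{-\gamma\tau}|w|\big)\le\frac m\ell-\gamma\le-\frac\gamma2m.$$
Since $|\zeta'|\le C\varepsilon m$, for small $\varepsilon$ both
$$e^{-\gamma\tau}|w|\,\zeta^{p-1}\quad\text{and}\quad e^{-\gamma\tau}|w|/\zeta\quad\text{are nonincreasing.}\tag{17}$$

**The gain.** We have $Y'=2w$ and $\zeta-Y=\xi''/4$. Using (16) and then integrating by parts,
$$\begin{aligned}\Delta:=\xi(\infty)^p-1-2p\int w\zeta^{p-1}&=2p\int w\,(Y^{p-1}-\zeta^{p-1})\\&=-\frac{p(p-1)}4\int\xi'\xi''\xi^{p-2}+O(\varepsilon^3)\\&=\frac{p(p-1)(p-2)}8\int\xi'^3\xi^{p-3}+O(\varepsilon^3).\end{aligned}$$
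By the choice of $\varsigma$ and (16), $\Delta>0$ for small $\varepsilon$. We fix such an $\varepsilon$.

**The operator.** Define $\phi$ on the range of $\zeta$ by $\phi(\zeta(\tau))=-e^{-\gamma\tau}w(\tau)$. Near $\mu=0$, both $w$ and $\zeta-1$ are analytic functions of $\mu=e^{\gamma\tau}$ with a simple zero. Consequently $\phi$ is Lipschitz up to the endpoint $1$, and
$$\varsigma(\zeta(\tau)-1)\ge e^{\gamma\tau}/C\qquad(\tau\le T+1).\tag{18}$$

Put $H_0(s)=-s^{p-1}\phi(s)$ if $p>2$, and $H_0(s)=s\phi(1/s)$ if $p<2$. By (17), $H_0$ is nonnegative and nonincreasing on an interval with left endpoint $1$, and it vanishes near the right endpoint. Extend it by constants to $\mathbb R$. The same formulas then extend $\phi$ to a nondecreasing, locally Lipschitz function on $]0,\infty[$.

For small $\eta>0$, let $B_\eta$ be the accretive map of Lemma 8 with the following data. We use coordinates $(z,v)$ on the plane.

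| | $H(r)$ | $r_0$ | $x$ |
|---|---|---|---|
| $p>2$ | $\eta^pH_0(r/\eta)$ | $\eta/3$ | $(z,\eta v)$ |
| $p<2$ | $H_0(\eta r)$ | $1/(3\eta)$ | $(\eta v,z)$ |

In both cases $\|x\|^p=|z|^p+\eta^p|v|^p$. For $z>0$ and $s=v/z\in[\frac13,3]$, the operator reads in these coordinates
$$B_\eta(z,v)=z\phi(s)\,(-\eta^ps^{p-1},1).\tag{19}$$
Formula (19) also makes sense for $\eta=0$. For $\eta=0$ and $\kappa=4$, the curve $(1,\xi)$ solves (14), with resolvent curve $(1,\zeta)$.

**Perturbation.** We use the Euclidean norm of $(z,v)$ for the following estimates. Since $\phi$ is nondecreasing, the triangular map $I+\mu B_0$ is bi-Lipschitz on a fixed neighbourhood of $\{1\}\times[\frac12,2]$, uniformly for $\mu\le e^{\gamma(T+1)}$. On that neighbourhood, $B_\eta-B_0$ and its Lipschitz constant are $O(\eta^p)$.

By the Lipschitz inverse function theorem, on balls of fixed radius around $(1,\xi(\tau))$, $\tau\le T+1$, the resolvents of index $e^{\gamma\tau}$ of $B_\eta$ are uniformly Lipschitz and differ from those of $B_0$ by $O(\eta^p)$.

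Let $\Xi$ be the solution of (14) for $B_\eta$ issued from $(z,v)=(1,1)$. Apply Gronwall's lemma, recalling that $I-J_\mu=\mu B_\eta J_\mu$. We find that $\Xi$, $\Xi'$ and the resolvent curve differ from $(1,\xi)$, $(0,\xi')$ and $(1,\zeta)$ by
$$O\big((\eta^p+|\kappa-4|)\,e^{\gamma\tau}\big)\qquad(\tau\le T+1).\tag{20}$$

On $[T+1,\infty[$ the reference motion is free, and $\xi$ stays strictly beyond $\zeta(T)$, in the interior of $\{\phi=0\}$. For $(\eta,\kappa)$ near $(0,4)$, the motion $\Xi$ is therefore also free on that interval, and it converges to an interior zero of $B_\eta$. By (18) and (20), the slope along its track never falls below the initial slope. Thus $\Xi$ is an ascending move, say from $y$ to $y'$.

By (19), the components of $U=\Xi-J_\mu\Xi$ satisfy $U_z=-\eta^ps^{p-1}U_v$, where $s$ is evaluated on the resolvent curve. So (14) and (20) give, as $(\eta,\kappa)\to(0,4)$,
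$$z(\infty)=1-2\eta^p\Big(\int w\zeta^{p-1}+o(1)\Big),\qquad v(\infty)=\xi(\infty)+o(1).$$
Hence $\|y'\|^p-\|y\|^p=\eta^p(\Delta+o(1))$. This is positive for small $\eta$ and all $c$ close enough to $1$, and Lemma 5 concludes the proof. ∎

**Remark 1.** The map $A^n$ in Lemma 4 acts in dimension $n$, and its trajectory multiplies the distance to the zero $0$ by at least $G_1^{n-1}$. Under the assumptions of Theorem 3, any bound of the form $\|x(t)-z\|\le C_n\|x(t_0)-z\|$ for trajectories starting at rest in $\ell^p_n$ therefore has a constant that grows exponentially with $n$.

## 5 The critical constant

*Proof of Theorem 1.* We first transfer the counterexamples to $L^p(\Omega)$. Take infinitely many disjoint sets of finite positive measure. The closed span $F$ of their indicators is isometric to $\ell^p$. Let $\Pi$ be the averaging projection onto $F$.

Given $A$ as in Theorem 3, set $\tilde Ax=Ax+\ker\Pi$ for $x\in F$, and $\tilde Ax=\emptyset$ otherwise. For $h\in F$, the functional $j(h)$ annihilates $\ker\Pi$. So $\tilde A$ is m-accretive, with resolvents $J_\mu\Pi$, and it has the same unbounded trajectory.

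(i) Theorem 2 gives $c_2=1$. Condition (6) holds for all $c$ close enough to $4$, so $c_p<4$. Theorem 3(b) gives $c_p>1$ for $p\ne2$.

(ii) Since $(L+4)^2e^{-L}\le16$, condition (6) holds whenever $c>1+512(p^*-2)$.

(iii) For large $p^*$, condition (6) holds whenever $L\ge\log p^*+3\log\log p^*$. On the other hand,
$$p^{1/p}(p')^{1/p'}-1\sim\frac{\log p^*}{p^*}.$$
By Lemma 7, Theorem 3(a) thus applies when $L=\log p^*-C\log\log p^*$, for a suitable $C=C(\alpha)$. The value of $L$ corresponding to $c_p$ is therefore $\log p^*+O(\log\log p^*)$, and (5) gives the result. ∎

## 6 Conclusion, perspective

The convergence theory of (DIN-AVD) extends to every $L^p$, $1<p<\infty$, and always includes part of the oscillatory range $c<4$. In infinite dimension, every exponent $p\ne2$ requires a larger Yosida parameter than the Hilbert one. Our upper and lower bounds do not involve $\beta$, so the Newton correction does not remove this requirement.

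We have not determined the exact value of $c_p$ for $p\neq2$, the exact order of $c_p-1$ near $p=2$, or whether $c_p$ depends on $\alpha$. It would also be interesting to obtain a discrete form of Lemma 1 for the associated proximal algorithms.

## A Auxiliary results

**Lemma 6.** *Let $D$ be as in the proof of Lemma 1, and let $Q(y,x)=(y^{\langle p/2\rangle}-x^{\langle p/2\rangle})^2$. There is $a_p>0$ such that*
$$a_pQ\le D\le a_p\big(1+4(p^*-2)\big)Q\quad\text{on }\mathbb R^2.$$

*Proof.* Let $p\ge2$. By homogeneity, symmetry and continuity we may take $x=1$. For $s\ge0$, the weighted arithmetic-geometric mean inequality gives
$$ps\le2s^{p/2}+p-2,\qquad2(p-1)s^{p/2}\le(p-2)s^p+ps.$$
For $y=s$, these inequalities say that $Q\le D\le(p-1)Q$. For $y=-s$, they imply $D\le(2p-3)Q$ and $(p-1)Q\le(2p-3)D$. Take $a_p=(p-1)/(2p-3)$, and note that $(2p-3)^2/(p-1)\le1+4(p-2)$.

For $p<2$, use $D_p(y,x)/p=D_{p'}(x^{\langle p-1\rangle},y^{\langle p-1\rangle})/p'$. This substitution leaves $Q$ unchanged. ∎

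**Lemma 7.** *For $1<c<4$, the solution of (12) decreases to a limit $-\theta$ with $0<\theta<1$. For fixed $\alpha$, $\log(1/\theta)\le L+O(\log L)$ as $c\to4$.*

*Proof.* The solution is obtained as in (14), and $\psi'<0$. Up to the first zero $\tau_*$ of $\psi$, the function $\chi=e^\tau\psi$ satisfies
$$\chi''+(\kappa m-1)\chi=0.$$
Since $\kappa m-1\to\omega^2>0$, Sturm comparison gives $\tau_*<\infty$. The motion is free afterwards, so
$$\theta=\tfrac12e^{-\tau_*}|\chi'(\tau_*)|>0.$$
Put $\kappa_1=\kappa m\mathbf 1_{\psi>0}<4$. The derivative of $\psi^2+(\psi+\psi')^2$ is $-2(\psi'^2+\kappa_1\psi\psi'+\kappa_1\psi^2)<0$. Hence $\theta<1$.

Let $\omega<\frac12$. For $\tau\ge\gamma^{-1}\log(4/\omega^3)$ we have $\kappa m-1\ge\omega^2(1-\omega)$. By Sturm comparison,
$$\tau_*\le\gamma^{-1}\log(4/\omega^3)+L/\sqrt{1-\omega}=L+O(\log L).$$
Differentiating $\chi'^2+(\kappa m-1)\chi^2$ gives
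$$\chi'(\tau_*)^2=\kappa\int_{-\infty}^{\tau_*}m'\chi^2.$$
Since $1-\psi\le2e^{\gamma\tau}/\gamma$, we have $\psi\ge\frac12$ on a half-line depending only on $\gamma$. So the integral has a positive lower bound depending only on $\alpha$. ∎

**Lemma 8.** *Let $r_0>0$. Let $H:\mathbb R\to[0,\infty[$ be Lipschitz, nonincreasing, constant on $]-\infty,r_0]$, and zero for large arguments. The map*
$$B(x)=H(r)\,x_1\,(1,-r^{1-p}),\qquad x_1>0,\quad r=x_2/x_1\ge r_0,$$
*extends to a Lipschitz accretive map on $\ell^p_2$.*

*Proof.* For $x_1>0$ and $r<r_0$, use the same formula with $r^{1-p}$ replaced by its tangent line at $r_0$. For $x_1\le0$, put
$$B(x)=\big(0,\ (p-1)H(r_0)r_0^{-p}\min(x_2,0)\big).$$
The resulting map is positively homogeneous and Lipschitz. By mollification and integration along segments, it suffices to check that $\langle B'(x)h,j(h)\rangle\ge0$ for almost every $x$ and all $h$.

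For $x_1>0$ and $r>r_0$, write $h=(x_1s_1,x_2s_2)$. A direct calculation gives
$$\langle B'(x)h,j(h)\rangle=x_1^p\Big[H(r)D(s_1,s_2)-rH'(r)(s_2-s_1)\big(s_2^{\langle p-1\rangle}-s_1^{\langle p-1\rangle}\big)\Big]\ge0.$$
For $x_1>0$ and $r<r_0$, the map $B$ is linear. It equals the derivative at $(1,r_0)$ of the original formula with $H$ constant, so the same calculation applies. For $x_1<0$, the derivative is diagonal with nonnegative entries. ∎
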